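# Synthetic Data for Functional Data: The Optimal Generation Penalty and Exact Gain Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Dai and Zhu (2026) bound the risk of a stable estimator trained on synthetic curves by its real-data risk plus a penalty linear in the Wasserstein-1 error of the generator. They leave a quadratic penalty open. Under their assumptions, we determine the best possible penalty for every pair of real and synthetic laws, up to constants that depend only on the factor allowed in front of the real-data risk. The penalty charges separately for reweighting curves and for moving them. Under a regularity condition on the generation error it is superlinear, and for rescaled Brownian motion it is quadratic. For Gaussian curves we find the exact order of the worst-case optimized risk and of the largest error at which synthetic data outperform real data. We also find the minimax number of curves that a generator needs to guarantee such a gain.

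*Keywords:* Algorithmic stability; Functional data analysis; Generation penalty; Synthetic data; Wasserstein distance.

## 1 Introduction

When curves are scarce, one can fit a generator and train a downstream estimator on its output. More synthetic curves reduce the sampling error, but they also reveal more of the generator's error. A theory of synthetic data has to quantify the second effect.

Let $F$ and $\widetilde F$ be the real and synthetic laws. Shen, Liu and Shen (2024) bound the extra risk of training on $m$ synthetic observations by a multiple of $m\,\mathrm{TV}(\widetilde F,F)$. Laws of curves are often mutually singular, so Qi, Dai and Zhu (2026) use $w=W_1(\widetilde F,F)$ instead. Their Theorem 3.2 assumes a loss bounded by $U$, a risk that is $Lm^{-\kappa}$-Lipschitz in each training curve, and a real-data risk $R_{\rm raw}(m)=C_\theta m^{-\alpha}$. It gives

$$|R_{\rm syn}(m)-R_{\rm raw}(m)|\le\min(U,\;Lm^{1-\kappa}w).\tag{1}$$

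With $e_\kappa=1+\alpha-\kappa$, the optimized synthetic risk is then $O(w^{\alpha/e_\kappa})$, and synthetic data match $n$ real curves when $w\le cn^{-e_\kappa}$. Those authors name a quadratic penalty as a goal for future work.

Other recent results concern particular estimators. Abeykoon, Muia and Goldstein (2026) give Wasserstein bounds for empirical risk minimization. Ma and Zhang (2026) obtain a quadratic bias term for smooth, strongly convex parametric risks. Wang et al. (2026) find sharp transfer rates for a partially linear coefficient, in the worst case over laws at a given distance. To our knowledge, the best penalty under the assumptions of (1) was not known for a given pair $(F,\widetilde F)$.

This paper asks what that penalty is, when it is superlinear, and how accurate a generator must be to produce a gain. Bound (1) charges for every displacement of a curve, even one that $m$ curves cannot distinguish from sampling noise. We absorb that part of the error into a change of measure and transport only the rest.

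Combining reweighting with transport is due to Dupuis and Mao (2019) and Birrell et al. (2022). For the Hamming metric, related constructions give optimal private tests (Canonne et al., 2019) and e-values (Jacobsen et al., 2026). Yu (2019, 2022) finds asymptotic exponents for transport and concentration in product spaces. The difficulty here is to lose only a constant at each finite $m$, although the penalty may come from arbitrarily rare events and from many scales of the loss.

We make four contributions.

(i) *Optimal penalty.* Under the assumptions of (1), we give a penalty that never exceeds either earlier one. We prove that it is optimal for every pair of laws, with no logarithmic loss.

(ii) *Superlinear bounds.* We give a condition under which the penalty is a power $q>1$ of the generation error, including $q=2$.

(iii) *Exact thresholds.* For Gaussian curves, the correct exponent in place of $e_\kappa$ is $\min\{e_\kappa,\ \frac12+(e_\kappa-\frac12)/q\}$. The improvement is polynomial whenever $e_\kappa>1/2$.

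(iv) *Training size.* For Gaussian curves, we find the number of training curves needed by the best generator.

Section 2 defines the penalty, Section 3 states the risk bounds, and Section 4 treats trained generators. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Data, Generator and Risks

Observations lie in a Polish metric space $(\mathcal Z,d)$, for example a space of labelled curves, and $\mathcal Z^m$ carries the metric $d_m(z,z')=\sum_id(z_i,z_i')$. The laws $F$ and $\widetilde F$ have finite first moments. Until Section 4 the generator's training sample is held fixed, so $\widetilde F$ is not random. For a law $P$, write $Pg=\int g\,dP$ and $P^m=P^{\otimes m}$.

An estimator $\widehat\theta_m$ and a loss $\ell$ define the risk function $g_m(z)=\mathbb E_{Z\sim F}\,\ell(\widehat\theta_m(z),Z)$. Set

$$R_{\rm raw}(m)=F^mg_m,\qquad R_{\rm syn}(m)=\widetilde F^mg_m,\qquad R^*_{\rm syn}=\inf_{m\ge1}R_{\rm syn}(m).$$

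### 2.2 Reweighting and Moving Curves

A **bridge** is a random pair $(\widetilde Z,Z)$ in which $\widetilde Z\sim\widetilde F$ and the law of $Z$ has a density $f$ with respect to $F$. Ordinary couplings are the bridges with $f=1$. For $m$ independent copies of a bridge, let

$$\Lambda=\prod_{i=1}^mf(Z_i),\qquad D=\sum_{i=1}^md(\widetilde Z_i,Z_i).$$

Fix $U,L>0$ and $\kappa\in[0,1]$, and put $\lambda_m=Lm^{-\kappa}$. For $a\ge1$, the **bridge penalty** is

$$\Pi_m(a)=\int_0^U\pi_m(a,h)\,dh,\qquad \pi_m(a,h)=\inf_{\text{bridges}}\mathbb P\big(\Lambda>a\ \text{ or }\ \lambda_mD>h\big).$$

The infimum is over the law of a single pair of curves, and the probability involves only the two i.i.d. sums $\log\Lambda$ and $D$. The bridge may change with the loss level $h$.

## 3 Theoretical Results

We state three theorems. Theorem 3.1 holds for all laws, Theorem 3.2 adds a condition on the generation error, and Theorem 3.3 gives exact rates for Gaussian curves.

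### 3.1 Setting and Notion of Optimality

The following are the assumptions of Qi, Dai and Zhu (2026, Theorem 3.2).

**Assumption 3.1.** $0\le\ell\le U$.

**Assumption 3.2.** For every $m$, $g_m$ is $\lambda_m$-Lipschitz with respect to $d_m$.

**Assumption 3.3.** For every $m$, $R_{\rm raw}(m)=r_m:=C_\theta m^{-\alpha}$, where $\alpha>0$ and $0<C_\theta\le U$.

An estimator, together with its loss, is *admissible* if it satisfies all three. Let $\mathcal G_m$ be the set of $\lambda_m$-Lipschitz functions from $\mathcal Z^m$ to $[0,U]$. Every $g\in\mathcal G_m$ is a risk function: take $\widehat\theta_m=g$ and $\ell(\theta,z)=\theta$ on $[0,U]$. For $K\ge1$ define

$$\mathrm{Pen}_m(K)=\sup_{g\in\mathcal G_m}\big(\widetilde F^mg-KF^mg\big),\qquad V_m=V_m(F,\widetilde F)=\sup\big\{\widetilde F^mg:\ g\in\mathcal G_m,\ F^mg\le r_m\big\}.$$

Thus $\mathrm{Pen}_m(K)$ is the smallest penalty for which $R_{\rm syn}(m)\le KR_{\rm raw}(m)+\text{penalty}$ follows from Assumptions 3.1 and 3.2.

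If $F^mg<r_m$, a convex combination of $g$ with the constant $U$ has mean $r_m$ and dominates $g$. Hence $V_m$ is the supremum of $R_{\rm syn}(m)$ over admissible estimators. An estimator can be chosen separately for each $m$, so the supremum of $R^*_{\rm syn}$ is $\inf_mV_m$.

### 3.2 Training on Synthetic Data: The Best Penalty

**Theorem 3.1.** Let $F$ and $\widetilde F$ be arbitrary.

**Part 1 (transfer bound).** Under Assumptions 3.1 and 3.2, for all $m\ge1$ and $a\ge1$,

$$\sqrt{R_{\rm syn}(m)}\le\sqrt{aR_{\rm raw}(m)}+\sqrt{\Pi_m(a)},\qquad \Pi_m(a)\le\min\big\{U,\ Lm^{1-\kappa}w,\ Um\,\mathrm{TV}(\widetilde F,F)\big\}.$$

**Part 2 (optimality).** For each $K\ge1$ there are constants $a_K$ and $C_K$, depending on $K$ alone, such that for all $m\ge1$ and $a\ge1$,

$$\mathrm{Pen}_m(2a)\le2\,\Pi_m(a),\qquad \Pi_m(a_K)\le C_K\,\mathrm{Pen}_m(K).$$

**Part 3 (gain condition).**

- If $2ar_m+2\Pi_m(a)\le r_n$ for some $a\ge1$, then every admissible estimator has $R_{\rm syn}(m)\le R_{\rm raw}(n)$.
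- Conversely, if every admissible estimator has this property at a volume $m\le Gn$, with $G\ge1$, then $\Pi_m(a_K)\le C_Kr_n$ for $K=G^\alpha$.
- If the laws are allowed to vary with $m$, then $V_m=O(m^{-\alpha})$ if and only if $\Pi_m(a)=O(m^{-\alpha})$ for some fixed $a$.

Part 1 recovers both earlier upper bounds within a factor of two. Exchanging $F$ and $\widetilde F$ in Parts 1 and 2 gives a lower bound on $R_{\rm syn}(m)$ that is optimal in the same sense. Part 2 shows that any other valid bound of this form, in any measure of generation error, follows from Part 1 after a change of constants.

### 3.3 Superlinear Penalties

No bound in terms of $w$ alone can be superlinear. For two point masses, $\mathrm{Pen}_m(K)=\min(U,Lm^{1-\kappa}w)$ for every $K$. What matters is how much transport is saved by a little reweighting.

**Assumption 3.4.** There are $q>1$, $p>\max(q,2)$ and $\varepsilon\in(0,1]$ such that, for every $\eta\in(0,1]$, some bridge satisfies

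$$\|f-1\|_{L^p(F)}\le\eta,\qquad \|d(\widetilde Z,Z)\|_p\le\varepsilon^q\eta^{1-q}.$$

Write $e(q)=\frac12+(e_\kappa-\frac12)/q$.

**Theorem 3.2.** Suppose Assumptions 3.1, 3.2 and 3.4.

**Part 1 (transfer bound).** For all $m\ge1$ and $\gamma\in(0,1]$,

$$|R_{\rm syn}(m)-R_{\rm raw}(m)|\le3\gamma R_{\rm raw}(m)+C_{p,q}\,\gamma^{-q}Lm^{(q+1)/2-\kappa}\varepsilon^q.$$

**Part 2 (optimized risk and gain).** If Assumption 3.3 also holds, then $R^*_{\rm syn}\le C\varepsilon^{\alpha/e(q)}$. If in addition $\varepsilon\le cn^{-e(q)}$, then $R_{\rm syn}(m)\le R_{\rm raw}(n)$ at $m=\lceil8^{1/\alpha}n\rceil$. The constants $c,C>0$ depend only on $p,q,L,\kappa,\alpha,C_\theta$.

The case $q=2$ is a quadratic generation penalty. When $\varepsilon\asymp w$ and $\gamma$ is fixed, the penalty has the order of $Lm^{1-\kappa}w$ multiplied by $(mw^2)^{(q-1)/2}$. No convexity or differentiability of the loss is used.

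### 3.4 Gaussian Curves

Let $\mathcal Z=H$ be an infinite-dimensional separable Hilbert space. Let $F$ be Gaussian with mean $x_0$ and an injective covariance operator, with eigenvalues $\omega_1\ge\omega_2\ge\cdots$ and eigenfunctions $u_j$. The *standardized scores* of a curve $x$ are $\langle x-x_0,u_j\rangle/\sqrt{\omega_j}$.

Under any Gaussian $\widetilde F$, Gram–Schmidt orthogonalization represents these scores as

$$\widetilde\xi_j=b_j+\sum_{i\le j}T_{ji}\xi_i,\qquad \xi_i\ \text{i.i.d. }N(0,1).$$

Put $\delta_j^2=\mathbb E(\widetilde\xi_j-\xi_j)^2$ and $S_J=\sum_{j\le J}\delta_j^2$.

**Assumption 3.5.** For some $A\ge1$, $\mu>1$, $\beta\in(0,\mu)$ and $\varepsilon>0$:

(a) $A^{-1}j^{-\mu}\le\omega_j\le Aj^{-\mu}$ and $S_J\le A\varepsilon^2J^\beta$ for all $j,J\ge1$;

(b) $S_J\ge A^{-1}\varepsilon^2J^\beta$ whenever $\varepsilon^2J^\beta\le1$.

**Theorem 3.3.** Suppose Assumption 3.5, and set

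$$q=\mu/\beta,\qquad e_*=\min\{e_\kappa,\ e(q)\}.$$

The following hold for $\varepsilon\le\varepsilon_0$. All constants, including $\varepsilon_0>0$, depend only on $A,\mu,\beta,U,L,\kappa,\alpha,C_\theta$.

**Part 1 (order of the error).** We have $w\asymp\varepsilon$, and Assumption 3.4 holds with this $q$ and with $Cw$ in place of $\varepsilon$.

**Part 2 (gain threshold).**

- If $\varepsilon\le cn^{-e_*}$, then every admissible estimator has $R_{\rm syn}(\lceil8^{1/\alpha}n\rceil)\le R_{\rm raw}(n)$. This needs only Assumption 3.5(a).
- If $\varepsilon\ge Cn^{-e_*}$, then some admissible estimator has $R^*_{\rm syn}>R_{\rm raw}(n)$.

**Part 3 (optimized risk).** The supremum of $R^*_{\rm syn}$ over admissible estimators is of exact order $w^{\alpha/e_*}$.

For these laws, the exponents obtained from (1) are therefore sharp if and only if $e_\kappa\le1/2$.

**Remark 3.1.** Qi, Dai and Zhu motivate $W_1$ by two centred Gaussian laws whose covariances differ by a scalar factor. This is the case $\beta=1$, so $q=\mu$. Brownian motion has $\mu=2$, and its penalty is quadratic although the two laws are singular. With $\alpha=\kappa=1$, the optimized risk improves from $w$ to $w^{4/3}$, and the tolerated error grows from $n^{-1}$ to $n^{-3/4}$.

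## 4 Analysis of Trained Generators

We now replace the assumption on the generation error by a training size. Fix $\mu>2$ and $A\ge2$. Let $\mathcal F$ consist of all Gaussian laws on $H$ with injective covariance and $A^{-1}j^{-\mu}\le\omega_j\le Aj^{-\mu}$. The mean, eigenvalues and eigenfunctions are unknown.

A *generation rule* is a measurable, possibly randomized, map from $n_g$ independent real curves to a law $\widetilde F$ and a volume $m$. It *succeeds* if $V_m(F,\widetilde F)\le r_n$, that is, if its output is as good as $n$ real curves for all admissible estimators at once. Let

$$\varrho=\min\Big\{2e_\kappa,\ 1+\frac{4e_\kappa-2}{\mu}\Big\}.$$

**Theorem 4.1.**

**(a) Upper bound.** For each $\delta_g\in(0,1)$ there is a constant $C$ with the following property. Let $n_g\ge Cn^\varrho$, let $\widetilde F$ be the Gaussian law with the sample mean and sample covariance, and let $m=\lceil8^{1/\alpha}n\rceil$. For every $F\in\mathcal F$, this rule succeeds with probability at least $1-\delta_g$.

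**(b) Lower bound.** There is $c>0$ such that, for all large $n$ and all $n_g\le cn^\varrho$, every generation rule succeeds with probability at most $1/2$ for some $F\in\mathcal F$.

For the rule in (a), $w$ is at least the error of the sample mean, so the condition derived from (1) asks for $n_g\gtrsim n^{2e_\kappa}$. Table 1 compares the two requirements. Part (b) also covers non-Gaussian generators, including diffusion models.

**Table 1. Generator-training size for $\alpha=1$ and $\mu=4$.**

| Stability | Required by (1) | Minimax order |
|---|---|---|
| $\kappa=1$ | $n^2$ | $n^{3/2}$ |
| $\kappa=1/2$ | $n^3$ | $n^2$ |
| $\kappa=0$ | $n^4$ | $n^{5/2}$ |

## 5 Discussion

Allowing a constant factor in front of the real-data risk can change the order of the generation penalty. Theorem 3.1 identifies the resulting penalty for all pairs of laws. For Gaussian curves, it leads to exact exponents governed by the decay of the covariance.

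The results have three limits. The constants in the general converse are large and have not been optimized. The general necessary condition for a gain concerns volumes proportional to $n$, whereas the Gaussian lower bounds cover all volumes. Finally, the lower bounds concern guarantees that hold for all admissible estimators simultaneously, as (1) does, so a particular estimator may do better. Verifying Assumption 3.4 for trained neural diffusion models remains open.

## References

Abeykoon, C. S., Muia, M. N. and Goldstein, M. (2026). On the reliability of generative augmentation: a Wasserstein-based theoretical and empirical study. arXiv:2609.01410.

Birrell, J., Dupuis, P., Katsoulakis, M. A., Pantazis, Y. and Rey-Bellet, L. (2022). $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *J. Mach. Learn. Res.* 23.

Canonne, C. L., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*. arXiv:1811.11148.

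Dupuis, P. and Mao, Y. (2019). Formulation and properties of a divergence used to compare probability measures without absolute continuity. arXiv:1911.07422.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K. and Ramdas, A. (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.

Ma, Z. and Zhang, A. R. (2026). Synthetic augmentation in imbalanced learning: when it helps, when it hurts, and how much to add. arXiv:2601.16120.

Qi, Y., Dai, W. and Zhu, X. (2026). Synthetic data augmentation for functional data: Wasserstein risk bounds and diffusion-based conditional generation. arXiv:2610.34120.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.

Shen, X., Liu, Y. and Shen, R. (2024). Boosting data analytics with synthetic volume expansion. arXiv:2310.17848.

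Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, K., Zou, F., Zou, B. and Li, D. (2026). Semiparametric regression with synthetic data: when does distributional accuracy suffice? arXiv:2612.23804.

Yu, L. (2019). Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051.

Yu, L. (2022). Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596.

## Appendix A. Supplement to the Theoretical Results

Section A.1 records two extensions. Section A.2 gives the auxiliary results and then proves the theorems in order.

### A.1 Additional Remarks

**Remark A.1 (augmentation).** Given the real sample $Z^{(n)}$, the function $g_{n+m}(Z^{(n)},\cdot)$ belongs to $\mathcal G_m$. Both transfer bounds therefore apply, conditionally, to training on real and synthetic curves together. The real-data term becomes $F^mg_{n+m}(Z^{(n)},\cdot)$, whose expectation is $R_{\rm raw}(n+m)$. The generator may be trained on the same $Z^{(n)}$.

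**Remark A.2 (non-Gaussian curves).** Apply a Lipschitz map to both members of a bridge. The new density is a conditional expectation of $f$, so $\|f-1\|_p$ does not increase. The bounds of Assumption 3.4 are preserved, with $\varepsilon^q$ multiplied by the Lipschitz constant. Theorem 3.2 thus covers nonlinear Lipschitz decoders of the Gaussian laws in Section 3.4.

### A.2 Proofs

Write $P=F$, $Q=\widetilde F$ and $\lambda=\lambda_m$. Let $\bar d=\min(U,\lambda d)$, a bounded metric, and let $\bar d_m$ be its sum over $m$ coordinates. Symbols introduced inside a proof are local to it.

#### A.2.1 Auxiliary Results

We use the following standard facts.

- *Kantorovich duality* (Villani, 2009, Theorem 5.10). For a bounded continuous cost $c$ between measures $\mu_1,\mu_2$ of equal finite mass on Polish spaces, an optimal plan exists. Its cost is the supremum of $\mu_1u-\mu_2\psi$ over bounded continuous $u,\psi$ with $u(x)-\psi(z)\le c(x,z)$. If $c$ is a metric, one may take $u=\psi$ to be 1-Lipschitz.
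- *Minimax theorem* (Sion, 1958). For a separately continuous, separately affine function on the product of a compact convex set and a convex set, the minimum over the first set and the supremum over the second commute.
- *Rio's inequality* (Rio, 2009, Proposition 2.1). If $p>2$ and $\mathbb E(Y\mid X)=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.
- *Gaussian concentration.* An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2s^2)}$.
- *Packing and Fano's inequality* (Tsybakov, 2009, Chapter 2). For $l\ge8$, the cube $\{0,1\}^l$ contains at least $2^{l/8}$ points at pairwise Hamming distance at least $l/8$. For laws $P_0,\dots,P_M$ and disjoint events $E_1,\dots,E_M$ with $M\ge2$, we have $\min_{v\ge1}P_v(E_v)\le(\max_v\mathrm{KL}(P_v\|P_0)+\log2)/\log M$.

**Lemma A.1.** For $K\ge1$ there is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le\mathrm{Pen}_m(K)$ and the following two properties. Put $\tau(h)=\mathbb E[\min(1,\Delta/h)^2]$.

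(a) $\Delta=\min\{U,\lambda d_m(\widetilde W,W)\}$ for a pair with $\widetilde W\sim Q^m$ and $\mathcal L(W)\le KP^m$.

(b) If $0<h\le U$, $B\ge1$, and $\chi:\mathcal Z^m\to[0,1]$ is $(B/h)$-Lipschitz for $\bar d_m$, then

$$Q^m\chi^2\le2KP^m\chi^2+2B^2\tau(h).\tag{A.1}$$

*Proof.* The probability densities $f\le K$ with respect to $P^m$ form a convex, weakly compact subset of $L^2(P^m)$. Up to additive constants, $\mathcal G_m$ is the set of 1-Lipschitz functions for the metric $\min(U,\lambda d_m)$. By duality and the minimax theorem, the least value of $\mathbb E\Delta$ over the pairs in (a) is attained and equals

$$\sup_{g\in\mathcal G_m}\min_f\{Q^mg-P^m(fg)\}.$$

Given $g$, choose $t\in[0,U]$ with $P^m(g>t)\le1/K\le P^m(g\ge t)$. Take a density $f\le K$ equal to $K$ on $\{g>t\}$ and to $0$ on $\{g<t\}$. Then $P^m(fg)=t+KP^m(g-t)_+$, while $Q^mg\le t+Q^m(g-t)_+$. Since $(g-t)_+\in\mathcal G_m$, the displayed value is at most $\mathrm{Pen}_m(K)$.

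For (b), we have $\chi(\widetilde W)\le\chi(W)+B\min(1,\Delta/h)$. Square and take expectations. ∎

The next lemma modifies the variational problem of Dupuis and Mao (2019) by adding a mass $\sigma$ that moves at no cost. As in Huber's (1965) contamination model, this clips the optimal log-density from below.

**Lemma A.2.** For $s,\sigma>0$ there are a bridge and a bounded function $\varphi$ that is $s$-Lipschitz for $\bar d$ and has $Pe^\varphi=1$, with the following properties. Write $\nu=e^\varphi P$, $\nu'=\mathcal L(Z)$ and $\delta=-\inf\varphi\ge0$.

(a) $\varphi(\widetilde Z)-\varphi(Z)=s\bar d(\widetilde Z,Z)$ almost surely.

(b) $(1+\sigma)\nu=\nu'+\sigma\rho$ for a probability measure $\rho$ concentrated on $\{\varphi=-\delta\}$.

(c) The laws of $\varphi$ under $P,\nu,\nu',Q$ are stochastically increasing in this order.

*Proof.* Over $s$-Lipschitz functions $\psi$, maximize

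$$Q\psi+\sigma\inf\psi-(1+\sigma)\log Pe^\psi.$$

Adding a constant to $\psi$ changes nothing, so a maximizing sequence can be taken uniformly bounded. By separability and equicontinuity, a subsequence converges pointwise. The integrals converge, and $\inf\psi$ is upper semicontinuous under pointwise limits. Hence a maximizer $\varphi$ exists. Normalize it so that $Pe^\varphi=1$.

Compare $\varphi$ with $(1-x)\varphi+x\psi$, use the concavity of the infimum, and let $x\downarrow0$. This shows that $\varphi$ also maximizes

$$Q\psi+\sigma\inf\psi-(1+\sigma)\nu\psi.\tag{A.2}$$

Adjoin an isolated point $*$ to $\mathcal Z$. Consider transport from $Q$ plus a mass $\sigma$ at $*$ to $(1+\sigma)\nu$, with cost $s\bar d$ from $\mathcal Z$ and cost $0$ from $*$. For a feasible dual pair $(u,\psi)$, the function $\psi'(x)=\inf_z\{\psi(z)+s\bar d(x,z)\}$ is $s$-Lipschitz. It satisfies $u\le\psi'\le\psi$ on $\mathcal Z$ and $u(*)\le\inf\psi=\inf\psi'$.

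The dual optimum is therefore the maximum of (A.2). It is attained by $\psi=\varphi$, $u|_{\mathcal Z}=\varphi$ and $u(*)=-\delta$. Under an optimal plan, the dual constraint for this pair holds with equality almost surely. The part of the plan leaving $\mathcal Z$ gives the bridge and (a), and the part leaving $*$ gives (b).

In (c), the first comparison holds because $e^\varphi$ increases with $\varphi$. The second follows from (b) and the third from (a). ∎

**Lemma A.3.** Let $p>2$, and let $f_1,\dots,f_k$ be independent with mean one and $\|f_i-1\|_p\le\eta_i$. Then

$$\Big\|\prod_if_i-1\Big\|_p^2\le\exp\Big\{(p-1)\sum_i\eta_i^2\Big\}-1.$$

*Proof.* Put $x_i=(p-1)\eta_i^2$ and $\Lambda_i=\prod_{j\le i}f_j$. Rio's inequality gives $\|f_i\|_p^2\le1+x_i$. Applied to $\Lambda_i-1=(\Lambda_{i-1}-1)+\Lambda_{i-1}(f_i-1)$, it gives

$$\|\Lambda_i-1\|_p^2\le\|\Lambda_{i-1}-1\|_p^2+x_i\prod_{j<i}(1+x_j).$$

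The increments sum to $\prod_i(1+x_i)-1$. ∎

For $b\in\mathbb R^J$ and a lower triangular $J\times J$ matrix $T$, identify $(b,T)$ with $N(b,TT^\top)$. Distances between such pairs are Euclidean distances between their entries. Put $S(b,T)=|b|^2+\|T-I\|_F^2$.

**Lemma A.4.** The following hold with constants independent of $J$.

(a) For $p>2$ there are $c_p,C_p>0$ such that, if $S=S(b,T)\le c_p$, the density $f$ of $N(b,TT^\top)$ with respect to $N(0,I)$ satisfies $\|f-1\|_p\le C_p\sqrt S$.

(b) If $(b_0,T_0)$ and $(b_1,T_1)$ both have $S\le1/100$ and are at distance $\Delta>0$, then some 1-Lipschitz function $\psi$ satisfies $\mathbb E_1\psi-\mathbb E_0\psi\ge\Delta/15$.

*Proof.* Let $0<S\le1/16$ and $E=T-I$. Since $E$ is triangular,

$$\|E+E^\top\|_F^2=2\|E\|_F^2+2\sum_jE_{jj}^2.$$

Also $\|EE^\top\|_F\le\|E\|_F/4$. Thus $\|TT^\top-I\|_F$ lies between $(\sqrt2-\frac14)\|E\|_F$ and $\frac94\|E\|_F$.

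Write the singular values of $T$ as $1+s_j$. Then $|s_j|\le1/4$, so $|(1+s_j)^2-1|$ lies between $\frac74|s_j|$ and $\frac94|s_j|$. After a rotation the law is $\bigotimes_jN(b_j,(1+s_j)^2)$, and

$$y^2:=\sum_j(b_j^2+s_j^2)\in[S/4,\ 4S].$$

(a) The density of one factor is $(1+s)^{-1}\exp\{x^2/2-(x-b)^2/(2(1+s)^2)\}$. For small $|b|$ and $|s|$, its gradient in $(b,s)$ is bounded by $C(1+x^2)e^{x^2/(4p)+C|x|}$, which lies in $L^p(N(0,1))$. Each factor is therefore within $C_p(b_j^2+s_j^2)^{1/2}$ of 1 in $L^p$. Apply Lemma A.3.

(b) First compare $(b,T)$ with $(0,I)$. In the rotated coordinates, the function

$$\psi_0(x)=\frac1{\sqrt2\,y}\sum_j(b_jx_j+s_j|x_j|)$$

is 1-Lipschitz. The expectation of its $j$th summand increases by at least

$$b_j^2+\sqrt{2/\pi}\,s_j^2-|b_js_j|\ge(b_j^2+s_j^2)/4.$$

So the expectation of $\psi_0$ increases by at least $y/(4\sqrt2)\ge\sqrt S/12$.

In general, apply this to $b=T_0^{-1}(b_1-b_0)$ and $T=T_0^{-1}T_1$. The singular values of $T_0$ lie in $[0.9,1.1]$, so $\Delta/1.1\le\sqrt S\le\Delta/0.9\le1/4$. Take $\psi(x)=0.9\,\psi_0(T_0^{-1}(x-b_0))$. ∎

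**Lemma A.5.** Fix the standardization of Section 3.4. Suppose that the first $J$ scores under two laws $F_0,F_1$ on $H$ are distributed as in Lemma A.4(b). There is $C_*$, depending only on $U,L,\alpha,C_\theta$, such that if

$$n\Delta^2\ge C_*,\qquad n^{e_\kappa}\sqrt{\omega_J}\,\Delta\ge C_*,\tag{A.3}$$

then $\max_{i=0,1}V_m(F_i,Q)\ge\frac32r_n$ for every law $Q$ and every $m\ge n$.

*Proof.* Regard $\psi$ from Lemma A.4(b) as a function of a curve through its first $J$ scores. It is $\omega_J^{-1/2}$-Lipschitz on $H$. Let $\Delta'=F_1\psi-F_0\psi\ge\Delta/15$, and set

$$W=\sum_{j=1}^m\psi(z_j)-\frac m2(F_0\psi+F_1\psi),\qquad g^{(i)}=\min\Big\{3r_n,\ \lambda\sqrt{\omega_J}\Big((-1)^iW+\frac{m\Delta'}4\Big)_+\Big\}.$$

Since $\Delta\le1/5$, a large $C_*$ forces $3r_n\le U$, and then $g^{(i)}\in\mathcal G_m$.

Under $F_i^m$, the variable $(-1)^iW$ has mean $-m\Delta'/2$ and is a $2\sqrt m$-Lipschitz function of a standard Gaussian vector. Hence

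$$F_i^mg^{(i)}\le3r_ne^{-m\Delta'^2/128}\le r_n(m/n)^{-\alpha}=r_m,$$

provided $n\Delta'^2/128\ge\alpha+\log3$. This holds for large $C_*$.

Since $\lambda m\ge Ln^{1-\kappa}$, the second condition in (A.3) gives $\lambda\sqrt{\omega_J}\,m\Delta'/4\ge3r_n$ for large $C_*$. One of $W$ and $-W$ is nonnegative, so $g^{(0)}+g^{(1)}\ge3r_n$ everywhere. Integrate under $Q^m$. ∎

#### A.2.2 Proof of Theorem 3.1

*Step 1 (Part 1).* Let $g\in\mathcal G_m$ and $h,\eta>0$, and take $m$ independent copies of a bridge. If $g(\widetilde Z_1,\dots,\widetilde Z_m)>(1+\eta)h$ and $\lambda D\le\eta h$, then $g(Z_1,\dots,Z_m)>h$. On $\{\Lambda\le a\}$, the law of $(Z_1,\dots,Z_m)$ is at most $aP^m$. Taking the infimum over bridges,

$$Q^m\big(g>(1+\eta)h\big)\le aP^m(g>h)+\pi_m(a,\eta h).$$

Integration over $0<h<U/(1+\eta)$ yields

$$Q^mg\le(1+\eta)aP^mg+(1+1/\eta)\Pi_m(a).$$

Optimizing $\eta$ gives the transfer bound. Taking $\eta=1$ gives the first inequality of Part 2.

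Now take $f=1$. An optimal $W_1$ coupling gives $\Pi_m(a)\le\lambda\,\mathbb ED=\lambda mw$. A maximal coupling gives $\Pi_m(a)\le U\,\mathbb P(D>0)\le Um\,\mathrm{TV}(Q,P)$. The bound $U$ is immediate.

*Step 2 (reduction of Part 2).* Set

$$t=1+\log(4K),\quad k=64t,\quad B=12k,\quad a_K=(e^2K)^k,\quad C_K=16k^3.$$

Take $\Delta$ and $\tau$ from Lemma A.1. We prove that

$$\pi_m(a_K,h)\le8k^3\tau(h)\qquad(0<h<U).\tag{A.4}$$

This suffices, because $\int_0^\infty\tau(h)\,dh=2\mathbb E\Delta\le2\,\mathrm{Pen}_m(K)$.

Fix $h$ and write $\tau=\tau(h)$. Since $h<U$, the events $\{\lambda D>h\}$ and $\{\sum_i\bar d(\widetilde Z_i,Z_i)>h\}$ coincide.

If $m<k$, use the first coordinates $(\widetilde W_1,W_1)$ in Lemma A.1 as the bridge. Then $\Lambda\le K^m\le a_K$, and

$$\mathbb P(\lambda D>h)\le m\,\mathbb P(\Delta>h/m)\le m^3\tau.$$

So (A.4) holds in this case.

Assume from now on that $m\ge k$. Since $k>144$, we have $B^2\le k^3$. We may therefore also assume $8B^2\tau<1$, as (A.4) is otherwise trivial.

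Apply Lemma A.2 with $s=B/h$ and $\sigma=k/m\le1$. Put $X_i=\varphi(Z_i)$ and $Y_i=\varphi(\widetilde Z_i)$. Parts (a) and (b) of that lemma give

$$\Lambda\le e^{k+\sum_iY_i},\qquad \sum_i(Y_i-X_i)=\frac Bh\sum_i\bar d(\widetilde Z_i,Z_i).$$

Since $e^{k+t}\le a_K$ and $t-B\le-11k$,

$$\pi_m(a_K,h)\le\mathbb P\Big(\sum_iY_i>t\Big)+\mathbb P\Big(\sum_iX_i<-11k\Big).\tag{A.5}$$

Below, Lemma A.2(c) is applied to coordinatewise monotone functions of $\varphi(z_1),\dots,\varphi(z_m)$.

*Step 3 (the first tail).* Let $\chi=\min\{1,(\sum_i\varphi(z_i)-t+1)_+\}$, which is $(B/h)$-Lipschitz. Where $\chi>0$, the density $d\nu^m/dP^m$ is at least $e^{t-1}=4K$. Hence

$$4KP^m\chi^2\le\nu^m\chi^2\le Q^m\chi^2.$$

By (A.1),

$$\mathbb P\Big(\sum_iY_i>t\Big)\le Q^m\chi^2\le4B^2\tau<\tfrac12.\tag{A.6}$$

*Step 4 (the scale of the second tail).* Put $\mathsf H=P(e^{\varphi/2}-1)^2=2-2Pe^{\varphi/2}$. By (A.6), stochastic ordering and Markov's inequality,

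$$\tfrac12\le\nu^m\Big(\sum_i\varphi(z_i)\le t\Big)\le e^{t/2}(1-\mathsf H/2)^m.$$

Thus $m\mathsf H\le t+2\log2\le k/32$.

Lemma A.2(b) gives $\nu(\varphi=-\delta)\ge\sigma/2$, so

$$\mathsf H\ge\nu(\varphi=-\delta)\,(e^{\delta/2}-1)^2\ge\sigma\delta^2/8.$$

It follows that $\delta\le1/2$. If $m\delta\le11k$, the second event in (A.5) is empty and (A.4) is proved. We may therefore assume that $\sigma<\delta/11$.

For $\vartheta\ge1$, define the continuous nonnegative function

$$v(\vartheta)=mP\big[(e^\varphi-1)\min(\vartheta\varphi,1)\big].$$

For $x\ge-1$ with $x\neq0$,

$$\frac{(e^x-1)\min(x,1)}{(e^{x/2}-1)^2}=\coth(x/4)\min(x,1)\le5.$$

Hence $v(1)+k\delta\le5k/32+k/2<k$. Since $\delta>0$, there is $\vartheta\ge1$ with

$$v(\vartheta)+k\vartheta\delta=k.\tag{A.7}$$

Let $\zeta=\min(\vartheta\varphi,1)$ and $u=(e^\varphi-1)\zeta\ge0$. By (A.7), $\vartheta\delta\le1$, $|\zeta|\le1$ and $Pu\le\sigma$. We claim that, pointwise,

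$$\zeta^2\le2\vartheta u,\qquad \vartheta(e^\varphi-1)-\zeta\le2\vartheta u,\qquad e^\varphi\zeta^2\le3\vartheta u.$$

Where $\vartheta\varphi\le1$, the first two follow from $x(e^x-1)\ge x^2/2$ and $e^x-1-x\le x^2$ on $[-1,1]$. Elsewhere they follow from $u=e^\varphi-1\ge1/\vartheta$. The third follows from the first, because $e^\varphi\zeta^2=\zeta^2+u\zeta$. Integrating under $P$ gives

$$P\zeta^2\le2\vartheta\sigma,\qquad -P\zeta\le2\vartheta\sigma,\qquad \nu\zeta^2\le3\vartheta\sigma.\tag{A.8}$$

By stochastic ordering and $\vartheta\varphi\ge\zeta$,

$$\mathbb Ee^{-\vartheta X_1}\le Pe^{-\zeta}\le1-P\zeta+P\zeta^2\le1+4\vartheta\sigma.$$

Markov's inequality then yields

$$\mathbb P\Big(\sum_iX_i<-11k\Big)\le e^{-7\vartheta k}.\tag{A.9}$$

*Step 5 (comparison of the second tail with $\tau$).* By Lemma A.2(b),

$$\nu'\zeta=\nu\zeta+\sigma(\nu\zeta+\vartheta\delta).$$

Moreover $\nu\zeta\ge P\zeta\ge-2\vartheta\sigma\ge-\vartheta\delta/2$, and $m(\nu\zeta-P\zeta)=v(\vartheta)$. So (A.7) gives

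$$m(\nu'\zeta-P\zeta)\ge v(\vartheta)+k\vartheta\delta/2\ge k/2.$$

Let $G=\prod_i(1+\zeta(z_i)/2)$ and $M=(\nu')^mG$. Each factor of $G$ lies in $[\frac12,\frac32]$. Using $m\ge k$, $\nu'\le2\nu$ and (A.8), we obtain

$$\frac M{P^mG}\ge\Big(1+\frac k{6m}\Big)^m\ge e^{k/7}\ge8K,\qquad \frac{(\nu')^mG^2}{M^2}\le(1+\nu'\zeta^2)^m\le e^{6\vartheta k}.$$

Define a new function $\chi\ge0$ by $\chi^2=\min(1,e^{-6\vartheta k}G/M)$. Since $\log G$ is $(\vartheta B/h)$-Lipschitz, so is $\chi$. Stochastic ordering and the inequalities $y-y^2/4\le\min(1,y)\le y$ give

$$Q^m\chi^2\ge(\nu')^m\chi^2\ge\tfrac34e^{-6\vartheta k},\qquad 2KP^m\chi^2\le\tfrac14e^{-6\vartheta k}.$$

Now (A.1), with $\vartheta B$ in place of $B$, yields $e^{-6\vartheta k}\le4\vartheta^2B^2\tau$. The right side of (A.9) is therefore at most

$$4\vartheta^2e^{-\vartheta k}B^2\tau\le B^2\tau.$$

With (A.5) and (A.6), this gives $\pi_m(a_K,h)\le5B^2\tau$. This proves (A.4) and Part 2.

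*Step 6 (Part 3).* Part 1 gives $V_m\le2ar_m+2\Pi_m(a)$, which proves both sufficiency claims.

Conversely, suppose that $V_m\le Kr_m$, and let $g\in\mathcal G_m$. If $P^mg\le r_m$, then $Q^mg\le V_m$. If $P^mg>r_m$, then applying the definition of $V_m$ to $r_mg/P^mg$ shows that $Q^mg\le KP^mg$. Hence $\mathrm{Pen}_m(K)\le V_m$, and Part 2 gives $\Pi_m(a_K)\le C_KV_m$. Both necessity claims follow, since $r_n\le G^\alpha r_m$ when $m\le Gn$. ∎

#### A.2.3 Proof of Theorem 3.2

*Step 1 (a bridge for each level).* Put $h_0=\gamma^{-q}\lambda m^{(q+1)/2}\varepsilon^q$. For $h>h_0$, let $y=(h_0/h)^{1/q}$ and take the bridge of Assumption 3.4 with $\eta=\gamma y/\sqrt m$. Minkowski's inequality gives $\|\lambda D\|_p\le\gamma hy$, so

$$\mathbb P(\lambda D>\gamma h)\le y^p.$$

By Lemma A.3,

$$\|\Lambda-1\|_{L^p(P^m)}^2\le e^{(p-1)\gamma^2y^2}-1\le e^p\gamma^2y^2.$$

Splitting according to whether $|\Lambda-1|\le\gamma$, we obtain for every Borel set $E$

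$$|(fP)^m(E)-P^m(E)|\le\gamma P^m(E)+\gamma^{1-p}\|\Lambda-1\|_{L^p(P^m)}^p\le\gamma P^m(E)+e^{p^2/2}y^p.$$

*Step 2 (Part 1).* Let $\Psi(h)=1$ for $h\le h_0$, and $\Psi(h)=(1+e^{p^2/2})(h_0/h)^{p/q}$ for $h>h_0$. Step 1 and the Lipschitz property give, for $g\in\mathcal G_m$ and all $h>0$,

$$\begin{aligned}Q^m(g>(1+\gamma)h)&\le(1+\gamma)P^m(g>h)+\Psi(h),\\ (1-\gamma)P^m(g>(1+\gamma)h)&\le Q^m(g>h)+\Psi(h).\end{aligned}$$

Since $p>q$, the integral $I=\int_0^\infty\Psi$ is at most $C_{p,q}h_0$. Integrating both inequalities,

$$\frac{1-\gamma}{1+\gamma}P^mg-I\le Q^mg\le(1+\gamma)^2P^mg+2I.$$

This implies Part 1.

*Step 3 (Part 2).* We have $qe(q)=\alpha+(q+1)/2-\kappa$. With $\gamma=1$, Part 1 therefore gives

$$R_{\rm syn}(m)\le r_m\big\{4+C(m^{e(q)}\varepsilon)^q\big\}.$$

Taking $m=\lceil\varepsilon^{-1/e(q)}\rceil$ bounds $R^*_{\rm syn}$. For $m=\lceil8^{1/\alpha}n\rceil$ we have $r_m\le r_n/8$, and the braces are at most 8 when $\varepsilon\le cn^{-e(q)}$ with $c$ small. ∎

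#### A.2.4 Proof of Theorem 3.3

*Step 1 (Part 1).* Take $p=2q$. For $J\ge0$, let $\widetilde Z$ have the scores $(\widetilde\xi_j)_{j\ge1}$, and let $Z$ have the scores

$$(\widetilde\xi_1,\dots,\widetilde\xi_J,\xi_{J+1},\xi_{J+2},\dots).$$

The first $J$ scores of $Z$ are independent of the rest, because $T$ is triangular. If $S_J\le c_p$, Lemma A.4(a) shows that this is a bridge with $\|f-1\|_p\le C_p\sqrt{S_J}$.

Minkowski's inequality in $L^{p/2}$ and the equivalence of Gaussian moments give

$$\|d(\widetilde Z,Z)\|_p^2\le C\sum_{j>J}\omega_j\delta_j^2\le C\sum_{i\ge0}\omega_{2^i(J+1)}S_{2^{i+1}(J+1)}\le C\varepsilon^2(J+1)^{\beta-\mu}.$$

The case $J=0$ gives $w\le C\varepsilon$.

Given $\eta\in(0,1]$, take the largest $J\ge0$ with $\varepsilon^2J^\beta\le c_1\eta^2$, where $c_1$ is a small constant. Then $\|f-1\|_p\le\eta$. Since $(J+1)^\beta>c_1\eta^2/\varepsilon^2$, we also have $\|d(\widetilde Z,Z)\|_p\le C\varepsilon^q\eta^{1-q}$. So Assumption 3.4 holds with $C\varepsilon$ in place of $\varepsilon$. Only Assumption 3.5(a) has been used so far.

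Lemma A.4(b) with $J=1$ gives $w\ge\sqrt{\omega_1S_1}/15\ge c\varepsilon$. This completes Part 1.

*Step 2 (gain).* Let $\varepsilon\le cn^{-e_*}$ and $m=\lceil8^{1/\alpha}n\rceil$. If $e_*=e(q)$, apply Theorem 3.2. If $e_*=e_\kappa$, Theorem 3.1 gives, for small $c$,

$$R_{\rm syn}(m)\le2r_m+2Lm^{1-\kappa}w\le r_n/4+Cn^{1-\kappa}\varepsilon\le r_n.$$

*Step 3 (no gain).* Let $\varepsilon\ge C_2n^{-e_*}$, and let $J$ be the least integer at least 8 with $n\varepsilon^2J^\beta\ge C_1$. The constants are chosen in the order $C_1,C_2,\varepsilon_0$.

Minimality gives $J^\beta\le C\max\{1,(n\varepsilon^2)^{-1}\}$. Hence, with constants depending on $C_1$,

$$\varepsilon^2J^\beta\le C(\varepsilon^2+n^{-1}),\qquad n^{e_\kappa}\varepsilon J^{(\beta-\mu)/2}\ge c\min\big\{n^{e_\kappa}\varepsilon,\ (n^{e(q)}\varepsilon)^q\big\}.\tag{A.10}$$

We have $n\ge(C_2/\varepsilon_0)^{1/e_*}$. For small $\varepsilon_0$, the first bound in (A.10) therefore gives $\varepsilon^2J^\beta\le1$ and $S_J\le1/100$. By Assumption 3.5, $\Delta:=\sqrt{S_J}\asymp\varepsilon J^{\beta/2}$. A large $C_1$ gives the first condition in (A.3), and a large $C_2$ then gives the second.

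Apply Lemma A.5 with $F_0=F$ and $F_1=Q=\widetilde F$. For $m\ge n$ we have $V_m(\widetilde F,\widetilde F)=r_m\le r_n$, so $V_m(F,\widetilde F)\ge\frac32r_n$. For $m<n$, constant functions give $V_m\ge r_m\ge r_{n-1}$. Thus $\inf_mV_m>r_n$, which completes Part 2.

*Step 4 (Part 3).* Apply Part 2 to the largest $n$ with $\varepsilon\le cn^{-e_*}$ and to the smallest $n$ with $\varepsilon\ge C_2n^{-e_*}$. Both are of order $\varepsilon^{-1/e_*}$. Hence $\inf_mV_m\asymp\varepsilon^{\alpha/e_*}\asymp w^{\alpha/e_*}$. ∎

#### A.2.5 Proof of Theorem 4.1

Take $\beta=2$ and $q=\mu/2$, so that $\varrho=2e_*$.

*Step 1 (a).* Put $N=n_g-1$. In standardized scores, the fitted means $b_j$ are i.i.d. $N(0,1/n_g)$. Independently of them, the fitted covariance is $(\langle v_i,v_j\rangle/N)_{i,j}$, where the $v_j$ are i.i.d. $N(0,I_N)$.

Apply Gram–Schmidt to the $v_j$. By rotation invariance, the rows of the resulting $T$ are independent; this is Bartlett's decomposition. Thus the $\delta_j^2$ are independent, and

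$$\delta_j^2\overset d=\begin{cases}b_j^2+\chi^2_{j-1}/N+\Big(\sqrt{\chi^2_{N-j+1}/N}-1\Big)^2,&j\le N,\\[2pt] b_j^2+\chi^2_N/N+1,&j>N.\end{cases}$$

Use $(\sqrt x-1)^2\le(x-1)^2$ and $\|\chi_l^2-l\|_4\le C\sqrt l$. In both cases these give $\|\delta_j^2\|_2\le Cj/N$. Therefore

$$\mathbb ES_J\le CJ^2/N,\qquad \operatorname{Var}S_J\le CJ^3/N^2.$$

For $A'>C$, Chebyshev's inequality gives

$$\mathbb P(S_J>A'J^2/N)\le\frac{C}{(A'-C)^2J}.$$

Sum this over $J=1,2,4,\dots$ and take $A'$ large. With probability at least $1-\delta_g$, we then have $S_J\le4A'J^2/N$ for all $J$. On this event Assumption 3.5(a) holds with $\varepsilon=N^{-1/2}$ and a larger constant $A$. The first claim of Theorem 3.3, Part 2, proves (a).

*Step 2 (b).* A rule may ignore curves, so we may take $n_g=\lfloor cn^\varrho\rfloor$. Put $\varepsilon=n_g^{-1/2}$. Then $\varepsilon\ge c^{-1/2}n^{-e_*}$, and $\varepsilon\to0$ as $n\to\infty$. Standardize by a centred Gaussian law $F^\circ$ with $\omega_j=j^{-\mu}$, and choose $J$ as in Step 3 of Section A.2.4.

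Consider the pairs $(b,T)$ in dimension $J$ in which $T$ has unit diagonal, and each entry of $b$ and each entry of $T$ below the diagonal lies in $\{0,\varepsilon/5\}$. There are $l=J(J+1)/2\ge36$ free entries. Select at least $2^{l/8}$ such pairs at pairwise Hamming distance at least $l/8$. Extend each by independent standard scores beyond $J$ to a law $F_v$ on $H$.

By (A.10), each pair has $S\le l\varepsilon^2/25\le1/100$ for large $n$. The covariance of $F_v$ thus lies between $0.81$ and $1.21$ times that of $F^\circ$, and so $F_v\in\mathcal F$.

Distinct pairs are at distance $\Delta\ge\varepsilon J/20$. By the choice of $J$ and (A.10), they satisfy (A.3) when $C_1$ is large and $c$ is small. Success requires $m\ge n$, since $V_m\ge r_m$. Lemma A.5 therefore shows that the events

$$E_v=\{V_m(F_v,\widetilde F)\le r_n\}$$

are pairwise disjoint.

Since $\det T=1$, we have $\mathrm{KL}(F_v^{n_g}\|(F^\circ)^{n_g})=n_gS/2\le l/50$. Independent randomization of the rule does not change this divergence. By Fano's inequality, the probability of success under some $F_v$ is at most

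$$\frac{l/50+\log2}{(l/8)\log2}<\frac12.\qquad∎$$
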